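\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Information Gain and Minimax Regret for Bayesian Optimization
with Spectral Mixture Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral mixture kernels with Gaussian and Cauchy components are used to plan
experiments over categorical and continuous parameters, but their known guarantees
are not tight. We determine their maximum information gain, including the leading
constant, in every dimension $d$. For Gaussian mixtures we prove that the minimax
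cumulative regret after $T$ experiments has exact order
$\sqrt T(\log T/\log\log T)^{d/2}$. This covers the squared exponential kernel, for
which the best bounds differed by a factor $\sqrt{\log T}$. The proof constructs
polynomial meshes of optimal size inside arbitrary finite sets and uses them in an
elimination policy that needs no union bound. When a Cauchy component is present,
the minimax regret has order $T^{3/4}(\log T)^{(d-1)/2}$ for $d\le2$, and is within
a factor $(\log T)^{1/4}$ of this order for $d\ge3$.
\end{abstract}

\section{Introduction}

Experiments in catalyst screening are expensive, so a sequential design method is
judged by how much it loses while it learns. Bayesian optimization selects
experiments with a Gaussian process surrogate, and its guarantees involve two
quantities \cite{srinivas}. The maximum information gain $\Gamma(T)$ measures what
$T$ noisy experiments can reveal. The cumulative regret $R_T$ adds up their
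shortfall from the best response. Both depend on the kernel.

Zhao et al.\ \cite{catbox} built their method CatBOX on a kernel that adds Cauchy
spectral components to the Gaussian mixtures of Wilson and Adams \cite{wilson}. For
the Gaussian and Cauchy parts in fixed dimension $d$, their theoretical result is
\begin{align*}
\Gamma_g(T)&=O\big((\log T)^{d+1}\big),&
R_T^g&=O\big(\sqrt T(\log T)^{(d+1)/2}\big),\\
\Gamma_c(T)&=O\big(T^{\frac{d+1}{d+2}}(\log T)^{2d-1}\big),&
R_T^c&=O\big(T^{\frac{2d+3}{2d+4}}(\log T)^{d+1/2}\big).
\end{align*}

Two lines of research bear on these bounds. The first controls information gain
through low-rank approximation \cite{vakili,janz}. In particular, Janz, Akhavan and
Tsybakov \cite{janz} found the order $(\log T)^{d+1}/(\log\log T)^d$ for the squared
exponential kernel. The second studies minimax regret over a ball in the reproducing
kernel Hilbert space (RKHS) \cite{scarlett,camilleri,ma}. The closest work is that of
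Ma and Scarlett \cite{ma}. For the squared exponential kernel they place the minimax
regret between $\sqrt{T\Gamma(T)/\log T}$ and $\sqrt{T\Gamma(T)}$. For H\"older kernels
whose information gain grows at a regular polynomial rate, they place it between
$\sqrt{T\Gamma(T)}$ and $\sqrt{T\Gamma(T)\log T}$. In each case a factor
$\sqrt{\log T}$ remains, which they remove for some rough isotropic kernels.

In this work we find the leading constant of $\Gamma(T)$ for the full
categorical--continuous kernel. We close the regret gap for Gaussian mixtures in
every dimension. With Cauchy components, we close it in dimension two and reduce it
to $(\log T)^{1/4}$ in higher dimensions.

\section{Results}

\subsection{Overview}

An input is a pair $(u,x)\in\X=\X_u\times[0,1]^d$, where $\X_u$ is a product of $U$
finite sets and $m=|\X_u|$. The kernel of \cite{catbox} is assembled from
\begin{gather*}
k_g(\tau)=\sum_{q=1}^{Q_g}w_q^g e^{-2\pi^2\tau^\top\Sigma_q\tau}\cos(2\pi\mu_q^\top\tau),
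\qquad
k_c(\tau)=\sum_{q=1}^{Q_c}w_q^c e^{-2\pi\sum_i\gamma_{qi}|\tau_i|}\cos(2\pi\eta_q^\top\tau),\\
k_u(u,u')=\exp\Big(\frac1U\sum_{i=1}^U\ell_i\mathbf 1\{u_i=u_i'\}\Big).
\end{gather*}
Here $Q_g+Q_c\ge1$, the weights and the $\gamma_{qi}$ are positive, each $\Sigma_q$ is
positive definite, and $\ell_i\ge0$. For $\lambda\in[0,1]$ it can be written as
\[
k\big((u,x),(u',x')\big)=M(u,u')\,(k_g+k_c)(x-x')+(1-\lambda)k_u(u,u'),
\qquad M=\lambda k_u+1-\lambda .
\]
The purely continuous case is $m=1$, $\lambda=1$, $k_u=1$. Observations have Gaussian
noise of variance $\sigma^2$, and $R_T^*$ is the minimax expected regret over an RKHS
ball of fixed radius (Section~\ref{sec:problem}).

\subsection{Information Gain}

Let $\beta_1,\dots,\beta_m$ be the eigenvalues of the matrix $M/m$, and put
$\kappa=\pi^{-d}\sum_q w_q^c\prod_i\gamma_{qi}$.

\begin{theorem}\label{thm:gain}
As $T\to\infty$,
\begin{align*}
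\textup{(a)}\quad\Gamma(T)&\sim\frac{\rank M}{2\,(d+1)!}\,
\frac{(\log T)^{d+1}}{(\log\log T)^d}&&\text{if }Q_c=0,\\
\textup{(b)}\quad\Gamma(T)&\sim\frac{\pi\sqrt\kappa\,\sum_a\sqrt{\beta_a}}{\sigma\,(d-1)!}\,
\sqrt T\,(\log T)^{d-1}&&\text{if }Q_c\ge1 .
\end{align*}
\end{theorem}

Part (a) supplies the constant for the order found in \cite{janz}. Part (b) replaces
the exponent $(d+1)/(d+2)$ of \cite{catbox} by $1/2$. It also shows that, once a Cauchy
component is present, the Gaussian components and all central frequencies have no
effect at leading order.

\subsection{Minimax Regret}

\begin{theorem}\label{thm:gauss}
If $Q_c=0$, then for every $d\ge1$,
\[
R_T^*=\Theta\Big(\sqrt T\,\big(\log T/\log\log T\big)^{d/2}\Big).
\]
In particular, this is the minimax regret for the squared exponential kernel on
$[0,1]^d$.
\end{theorem}

\begin{theorem}\label{thm:cauchy}
If $Q_c\ge1$, then for large $T$,
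\[
c\,T^{3/4}(\log T)^{(d-1)/2}\le R_T^*\le C\,T^{3/4}(\log T)^{(d-1)/2+1/4}.
\]
For $d\le2$ the lower bound is the exact order of $R_T^*$.
\end{theorem}

The new content of these two theorems lies in the upper bounds. The lower bounds also
follow from Theorem~\ref{thm:gain} and \cite{ma}, and the case $d=1$ of
Theorem~\ref{thm:cauchy} is essentially the Mat\'ern-$1/2$ case treated there.

Theorem~\ref{thm:gain} also applies when $f$ is drawn from the prior. On a finite set
of polynomial size, GP-UCB then has regret $O(\sqrt{T\,\Gamma(T)\log T})$ with any
fixed probability less than one \cite[Theorem~1]{srinivas}. Sample paths are
H\"older-$1/3$ by Kolmogorov's criterion, so a grid of spacing $T^{-3}$ suffices. With
Cauchy components this gives $O(T^{3/4}(\log T)^{d/2})$.

\section{Discussion}

The two spectral families behave differently. For Gaussian mixtures the minimax regret
is $\sqrt{T\Gamma(T)/\log T}$, so $\sqrt{T\Gamma(T)}$ overstates it. With Cauchy
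components and $d\le2$, it is $\sqrt{T\Gamma(T)}$.

Theorem~\ref{thm:gauss} rests on two steps. Every finite set, however irregular,
contains $O(J^d)$ points from which all polynomials of degree $J$ can be reconstructed
stably. Such sets then play the role of the arms in a finite bandit. The policy does
not try to make every estimate accurate. It measures again those points on which its
current decisions depend.

We have not determined the remaining logarithmic factor in
Theorem~\ref{thm:cauchy} for $d\ge3$. All results assume fixed, known
hyperparameters. The policies are built for the proofs, and we make no claim about
their running time or about the trust-region expected improvement rule in CatBOX.

\section{Methods}

\subsection{Problem Statement}\label{sec:problem}

In round $t$ a policy, possibly randomized, selects $z_t\in\X$ and observes $f(z_t)$
plus independent $N(0,\sigma^2)$ noise. With $\gap(z)=\max f-f(z)$ and a fixed $B>0$,
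\[
R_T^*=\inf_{\text{policies}}\ \sup_{\|f\|_k\le B}\E\sum_{t=1}^T\gap(z_t).
\]
For a kernel $H$ and $T$ given inputs, let
$I(H)=\frac12\log\det(I+\sigma^{-2}[H(z_t,z_{t'})])$. Then $\Gamma(T)$ is the supremum of
$I(k)$ over the inputs. Constants $c,C>0$ may change between lines and depend on $k$,
$d$, $B$ and $\sigma$. Throughout, $T$ is large and $L=\log T$.

We write $H\preceq H'$ if $H'-H$ is positive semidefinite. This order is preserved by
sums and products of kernels. It holds exactly when the unit ball of the RKHS of $H$
lies in that of $H'$ \cite{aronszajn}. The functional $I$ is monotone and subadditive.

\subsection{Continuous Search Space: Diagonal Comparison}

\subsubsection{Gaussian Components}

\begin{lemma}\label{lem:g}
If $Q_g\ge1$, there are positive constants such that, with $\omega(x)=e^{-c|x|^2/2}$,
\[
c'\,\omega(x)\omega(x')\,e^{c\,x^\top x'}\preceq k_g(x-x')\preceq C'e^{C\,x^\top x'}.
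\]
\end{lemma}

\begin{proof}
The spectral density of $k_g$ lies between multiples of two centered isotropic Gaussian
densities. Hence $k_g$ lies between multiples of $e^{-c|x-x'|^2/2}$ and
$e^{-b|x-x'|^2/2}$ for some $c,b>0$. Expanding the square gives the left inequality.

The RKHS of $e^{Cx^\top x'}=\sum_\alpha C^{|\alpha|}x^\alpha x'^\alpha/\alpha!$ consists of
the series $\sum c_\alpha x^\alpha$ with finite squared norm
$\sum c_\alpha^2\,\alpha!/C^{|\alpha|}$. It contains $e^{-b|x|^2/2}$ when $C=2b$. Thus
$e^{-b|x|^2/2}e^{-b|x'|^2/2}\preceq C'e^{2bx^\top x'}$. Multiply by $e^{bx^\top x'}$.
\end{proof}

\subsubsection{Cauchy Components}

On $[0,1]$ let $e_j(t)=e^{2\pi\mathrm ijt}$ for $j\in\mathbb Z$, and let $e_*(t)=t$. For a
$d$-tuple $\mathbf j$ of such indices, $e_{\mathbf j}$ and $\rho^\pm_{\mathbf j}$ denote
products over the coordinates.

\begin{lemma}\label{lem:c}
Let $Q_c\ge1$ and $\delta\in(0,1)$. There are $J_0$ and $C$ such that, with
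$\rho_j^\pm=(1\pm\delta)j^{-2}$ for $|j|>J_0$ and $\rho_j^\pm=C^{\pm1}$ for all other indices,
\[
\kappa\sum_{\mathbf j}\rho^-_{\mathbf j}e_{\mathbf j}(x)\overline{e_{\mathbf j}(x')}
\preceq k_c(x-x')\preceq
\kappa\sum_{\mathbf j}\rho^+_{\mathbf j}e_{\mathbf j}(x)\overline{e_{\mathbf j}(x')}.
\]
\end{lemma}

\begin{proof}
Each component of $k_c$ is the average of two products of one-dimensional kernels
$e^{-a|t-t'|+\mathrm ib(t-t')}$ with $a=2\pi\gamma$. It suffices to prove the claim for one
such kernel, with $\gamma/\pi$ in place of $\kappa$. This is a modulated
Ornstein--Uhlenbeck kernel. Its RKHS is $H^1[0,1]$, with the equivalent norm
\[
\|g\|_*^2=|g(0)|^2+\frac1{2a}\int_0^1|g'+(a-\mathrm ib)g|^2 .
\]
Every $g\in H^1$ has a unique expansion $\sum c_je_j$, in which $c_*=g(1)-g(0)$. Let $g_1$
be the part with $|j|>J_0$, and put
$p^2=\|g_1'\|_2^2/(2a)=(\pi/\gamma)\sum_{|j|>J_0}j^2|c_j|^2$.

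As $J_0\to\infty$, uniformly in $g$, we have $\|g_1\|_\infty=o(1)p$, and so
$\|g_1\|_*\le(1+o(1))p$. Conversely, project $g'+(a-\mathrm ib)g$ onto the frequencies
$|j|>J_0$. The projection of $g'$ is $g_1'$, and that of $g$ has $L^2$ norm
$o(1)\|g\|_*$. Hence $p\le(1+o(1))\|g\|_*$.

The remaining coefficients form a finite vector $\mathbf c$, and each is a bounded
functional of $g$. For any $\delta'>0$ and large $J_0$ we therefore have
\[
(1-\delta')p^2+c|\mathbf c|^2\le\|g\|_*^2\le(1+\delta')p^2+C|\mathbf c|^2 .
\]
Passing from norms to kernels proves the claim.
\end{proof}

\subsection{Categorical Search Space}

\begin{lemma}\label{lem:cat}
If $H(x,x')=\sum_j\rho_je_j(x)\overline{e_j(x')}$ for any functions $|e_j|\le1$ and summable
$\rho_j\ge0$, then $I(MH)\le\frac12\sum_{a,j}\log(1+T\beta_a\rho_j/\sigma^2)$.
\end{lemma}

\begin{proof}
By subadditivity we may take a single term. Let $P$ be the diagonal matrix of the
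frequencies of the $m$ categories among the inputs. Then
$2I(MH)\le\log\det(I+\sigma^{-2}T\rho\,M^{1/2}PM^{1/2})$. The right side is concave in $P$ and
invariant under relabeling the levels of each variable. These relabelings act
transitively on $\X_u$, so the maximum is at $P=I/m$.
\end{proof}

The power series of the exponential shows that $M\succeq1$. A function of $x$ alone
therefore has $k$-norm at most its $(k_g+k_c)$-norm.

\section*{Supplementary Note 1: Proof of Theorem~\ref{thm:gain}}

The term $(1-\lambda)k_u$ has finite rank. It contributes $O(L)$ and can be ignored.

\paragraph{Gaussian mixtures.}
Let $J=\lfloor L/\log L\rfloor$. Uniformly for $|\alpha|\le2J$ we have
$\log\alpha!=|\alpha|L/J+o(L)$. Also
\[
\sum_{|\alpha|\le J}(1-|\alpha|/J)\sim J^d/(d+1)! .
\]
Apply Lemma~\ref{lem:cat} to the upper kernel of Lemma~\ref{lem:g}, with
$\rho_\alpha=C'C^{|\alpha|}/\alpha!$. The terms with $|\alpha|>2J$ contribute $T^{-1+o(1)}$.
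For $\beta_a>0$, each other logarithm equals $L(1-|\alpha|/J)_++o(L)$. This gives the upper
bound in (a).

For the lower bound choose $\rank M$ categories on which $M$ is nonsingular. In each,
use the $D=\binom{J+d}d$ points $\alpha'/J$ with $|\alpha'|\le J$, each repeated
$\lfloor T/(mD)\rfloor$ times. Truncate the lower kernel of Lemma~\ref{lem:g} at degree
$J$. The matrix $[(\alpha'/J)^\alpha]_{\alpha,\alpha'}$ becomes triangular when powers are
replaced by falling factorials, so its determinant is
$\prod_\alpha\alpha!J^{-|\alpha|}\ge e^{-dJD}$. Using $\det(I+G)\ge\det G$, we obtain
\[
2\Gamma(T)\ge\rank M\sum_{|\alpha|\le J}\big(L-\log\alpha!-O(J)\big),
\]
which proves (a).

\paragraph{Mixtures with a Cauchy component.}
By (a), the term $Mk_g$ is negligible. The elementary asymptotic formula for the number
of integer points under a hyperbola gives
\[
N^\pm(v):=\#\{\mathbf j:\rho_{\mathbf j}^\pm\ge v^{-2}\}
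\sim(1\pm\delta)^{d/2}\,\frac{2^d\,v(\log v)^{d-1}}{(d-1)!}.
\]
Tuples containing one of the finitely many exceptional indices contribute only a
lower-order term. Substituting $v=y\sqrt\theta$ and using dominated convergence, as
$\theta\to\infty$,
\begin{equation}\label{eq:sum}
\sum_{\mathbf j}\log(1+\theta\rho^\pm_{\mathbf j})
=\int_0^\infty\frac{2\theta N^\pm(v)}{v(v^2+\theta)}\,dv
\sim(1\pm\delta)^{d/2}\frac{2\pi\sqrt\theta(\log\theta)^{d-1}}{(d-1)!}.
\end{equation}
Lemmas~\ref{lem:c} and~\ref{lem:cat}, with $\theta=T\kappa\beta_a/\sigma^2$ and then
$\delta\to0$, give the upper bound in (b).

For the lower bound keep only the $\mathbf j\in\mathbb Z^d$ with
$\rho^-_{\mathbf j}\ge T^{-3/2}$. For $\theta\asymp T$, discarding the small weights costs
$T^{1/4+o(1)}$ in \eqref{eq:sum}, and discarding tuples containing $*$ does not change the
leading term. Write $M=\sum_a\beta_a\varphi_a\otimes\varphi_a$, with the $\varphi_a$
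orthonormal for the uniform law on $\X_u$. The vector
$\psi=(\varphi_a(u)e_{\mathbf j}(x))_{a,\mathbf j}$ has dimension $D=T^{3/4+o(1)}$ and
$|\psi|^2=D$. For a uniform input, $\E\psi\psi^*=I$.

For $T$ independent uniform inputs, the matrix Chernoff bound \cite{tropp} says that
$\sum_t\psi_t\psi_t^*\succeq(1-\delta)TI$ fails with probability at most
$De^{-\delta^2T/(2D)}<1$. Hence some design satisfies
$2I(k)\ge\sum_{a,\mathbf j}\log(1+(1-\delta)T\kappa\beta_a\rho_{\mathbf j}^-/\sigma^2)$, the sum
being over the retained indices. Apply \eqref{eq:sum} and let $\delta\to0$. \qed

\section*{Supplementary Note 2: Upper Bound in Theorem~\ref{thm:gauss}}

\subsection*{2.1 Polynomial Meshes in Arbitrary Sets}

Let $\mathcal P_j$ be the real polynomials of degree at most $j$ on $\mathbb R^d$. Meshes of
size $O((J\log J)^d)$ for $\mathcal P_J$ are known for general compact sets \cite{bloom}.
Dai and Prymak \cite{dai} reached $O(J^d)$ for convex bodies. They combined a doubling
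property of Christoffel functions with positive quadrature, following Bos and Vianello
\cite{bos}. We use the same combination. The additional step is to construct a measure
with the doubling property on an arbitrary finite set.

\begin{lemma}\label{lem:mesh}
For every nonempty finite $A\subset\mathbb R^d$ and $J\ge1$ there are $S\subset A$ with
$|S|\le\binom{4J+d}d$ and weights $W_z\in\mathbb R^S$ such that, for all $z\in A$ and
$p\in\mathcal P_J$,
\[
p(z)=\sum_{x\in S}W_z(x)p(x),\qquad 1\le\|W_z\|_1\le\sqrt{2^d+1}.
\]
\end{lemma}

\begin{proof}
For $E\subset A$ let $H_j(E)=\dim\mathcal P_j|_E$. We first show that
\begin{equation}\label{eq:hilbert}
H_{2J}(E)\le2^dH_J(E).
\end{equation}
Use Macaulay's standard monomials: order the monomials by degree and then
lexicographically, and call one standard if on $E$ it is not a linear combination of
earlier ones. Those of degree at most $j$ form a basis of $\mathcal P_j|_E$. A multiple of
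a nonstandard monomial is nonstandard. Thus $\alpha\mapsto\lfloor\alpha/2\rfloor$ sends
standard exponents of degree at most $2J$ to standard exponents of degree at most $J$.
This map is at most $2^d$-to-one, which proves \eqref{eq:hilbert}.

For $t\in[0,\infty)^A$, give the point $x$ mass $\nu(x)=e^{t_x}$. Let $G_j(t)$ be the Gram
matrix in $L^2(\nu)$ of a fixed basis of $\mathcal P_j|_A$, and let $\K_j$ be the reproducing
kernel of this space. Then
\[
\partial_{t_z}\log\det G_j=\nu(z)\K_j(z,z).
\]
By the Cauchy--Binet formula, $\log\det G_j(t)$ differs by a quantity bounded in $t$ from
the maximum of $\sum_{x\in F}t_x$ over the sets $F\subset A$ with $|F|=H_j(F)=H_j(A)$. That
maximum equals $\int_0^\infty H_j(\{x:t_x>v\})\,dv$. Indeed, each $F$ has at most
$H_j(\{t>v\})$ points in $\{t>v\}$, and choosing independent points in decreasing order of
$t_x$ gives equality for all $v$. By \eqref{eq:hilbert},
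\[
\Phi(t):=\log\det G_{2J}(t)-(2^d+1)\log\det G_J(t)\le-\max_xt_x+C_{A,J}.
\]
So $\Phi$ attains its maximum on $[0,\infty)^A$. At a maximizer all partial derivatives are
nonpositive, that is,
\begin{equation}\label{eq:double}
\K_{2J}(z,z)\le(2^d+1)\,\K_J(z,z)\qquad(z\in A).
\end{equation}

By Carath\'eodory's theorem for cones, some nonnegative measure $\nu'$ on a set $S\subset A$
of at most $\dim\mathcal P_{4J}$ points has the same integrals as $\nu$ on $\mathcal P_{4J}$. Put
\[
W_z(x)=\nu'(x)\,\K_{2J}(z,x)\,\K_J(z,x)/\K_J(z,z).
\]
The reproducing property of $\K_{2J}$, applied to $p\,\K_J(z,\cdot)\in\mathcal P_{2J}$, gives
the identity. Cauchy--Schwarz gives $\|W_z\|_1^2\le\K_{2J}(z,z)/\K_J(z,z)$, and
\eqref{eq:double} applies. Taking $p=1$ shows that $\|W_z\|_1\ge1$.
\end{proof}

\subsection*{2.2 Elimination on Meshes}

The next lemma extends the logarithm-free rate for $K$-armed bandits \cite{moss}. It uses
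phased elimination \cite{evendar}, with an added step that corrects errors at the points
where they matter.

\begin{lemma}\label{lem:policy}
Let $A_0$ be finite, $|f|\le C$ on $A_0$, and $\eps=12\sqrt{K/T}<1$. Suppose that for every
nonempty $A\subset A_0$ the learner knows a mesh $S(A)\subset A$ of at most $K$ points and
weights $W_z$ satisfying
\[
1\le\|W_z\|_1\le\Lambda,\qquad
\Big|f(z)-\sum_{x\in S(A)}W_z(x)f(x)\Big|\le\eps\qquad(z\in A).
\]
Then some policy has expected regret at most $C'\sqrt{KT}$ on $A_0$, where $C'$ depends
only on $C$, $\Lambda$ and $\sigma$.
\end{lemma}

\begin{proof}
\emph{The policy.} Put $\Delta_i=8^i\eps$ and $\tau_i=4^i\eps$, and let $i_0$ be the least $i$
with $\Delta_i\ge1$. Starting from $A_0$, run phases $i=i_0,i_0-1,\dots,0$. We describe one
phase and omit its index.

The phase receives a set $A$, with mesh $S=S(A)$ and weights $W_z$. A batch consists of
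$b=\lceil\tau^{-2}\rceil\le65\tau^{-2}$ queries at one point. Each $x\in S$ has a counter
$h_x$, initially $1$. We keep the number of batches taken at $x$ in this phase equal to
$\lceil\sqrt{h_x}\,\rceil$, and write $\bar y_x$ for their mean. For $t=1,\dots,K$:
\begin{enumerate}
\item Set $\hat f_t(z)=\sum_xW_z(x)\bar y_x$ on $A$, and let $\hat z_t$ maximize it. Put
$A_t=\{z\in A:\hat f_t(z)\ge\hat f_t(\hat z_t)-\Delta\}$ and $S_t=S(A_t)$.
\item With probability $1/2$ let $z=\hat z_t$, and otherwise draw $z$ uniformly from $S_t$.
Draw $x_t\in S$ with probability $|W_z(x_t)|/\|W_z\|_1$. Increase $h_{x_t}$ by one, and take
a new batch if required.
\end{enumerate}
The phase returns $A_t$ for an independent uniform $t\in\{1,\dots,K\}$. After the last
phase, the policy queries uniform points of the mesh of the returned set. Since
$\sum_xh_x\le2K$, the phases use at most $\sum_i130K\tau_i^{-2}\le T$ queries.

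\emph{Estimation errors.} Condition on the earlier phases. Generate the noise in advance,
and let $\xi_{x,n}$ be the mean noise in the first $n$ batches at $x$. It is centered
Gaussian with variance at most $\sigma^2\tau^2/n$. Let $\xi_x^t$ be the value in use at the
start of step $t$, and put $Z_t(z)=|\hat f_t(z)-f(z)|$. Jensen's inequality and
$\eps\le\tau$ give
\begin{equation}\label{eq:jensen}
Z_t(z)^4\le8\tau^4+8\Lambda^4\sum_x\frac{|W_z(x)|}{\|W_z\|_1}\,|\xi_x^t|^4 .
\end{equation}
Let $z^*$ maximize $f$ on $A$. Its weights are fixed, and
$\E\sup_n\xi_{x,n}^4\le\sum_n\E\xi_{x,n}^4\le C\tau^4$. Thus $\E Z_t(z^*)^4\le C\tau^4$.

Each pair $(x,h)$ occurs as $(x_t,h_{x_t})$ at most once. Therefore
\[
\sum_{t\le K}|\xi_{x_t}^t|^4\le K\tau^4+
\sum_{x\in S}\sum_{h\ge1}\big(\xi_{x,\lceil\sqrt h\rceil}^4-\tau^4\big)_+ .
\]
We have $\E(\xi_{x,n}^4-\tau^4)_+\le\tau^{-4}\E\xi_{x,n}^8\le C\tau^4n^{-4}$, and $2n-1$ values of
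$h$ correspond to each $n$. The right side thus has expectation at most $CK\tau^4$. By
\eqref{eq:jensen} and the law of $x_t$, the randomly chosen step $t$ satisfies
\begin{equation}\label{eq:fourth}
\E\Big[Z_t(z^*)^4+Z_t(\hat z_t)^4+\frac1{|S_t|}\sum_{z\in S_t}Z_t(z)^4\Big]\le C\tau^4 .
\end{equation}

\emph{Loss from elimination.} Put $Y=Z_t(z^*)+Z_t(\hat z_t)$. Then
$f(z^*)-f(\hat z_t)\le Y$, and $z^*\notin A_t$ implies $Y>\Delta$. Since $\hat z_t\in A_t$,
\[
\E\big[\max_Af-\max_{A_t}f\big]\le\E\big[Y\mathbf 1\{Y>\Delta\}\big]
\le C\tau^4/\Delta^3=C2^{-i}\eps .
\]
These expected losses sum to at most $C\eps$ over all phases.

\emph{Regret.} Measure gaps from $\max_{A_0}f$, and let $r(S)$ be their root mean square
over $S$. For $z\in A_t$ we have $f(z^*)-f(z)\le\Delta+Z_t(z^*)+Z_t(z)$. By
\eqref{eq:fourth} and the bound on the losses, the mesh returned by phase $i$ satisfies
$\E r\le C\Delta_i$. The initial mesh has $r\le C\Delta_{i_0}$.

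By Cauchy--Schwarz, the regret of a phase with mesh $S$ is at most
\[
2b\sum_{x\in S}\sqrt{h_x}\,\gap(x)\le2\sqrt2\,bK\,r(S).
\]
In phase $i$ its expectation is at most $CK\Delta_{i+1}/\tau_i^2\le CK2^{-i}/\eps$. The rounds
after the last phase cost at most $CT\eps$. The total is $O(K/\eps+T\eps)=O(\sqrt{KT})$.
\end{proof}

\subsection*{2.3 Completion of the Proof}

By Lemma~\ref{lem:g}, each slice $f(u,\cdot)$ has bounded norm in the RKHS of
$e^{Cx^\top x'}$. It is therefore bounded and Lipschitz, uniformly in $f$. For
$J=\lceil3L/\log L\rceil$, Cauchy--Schwarz bounds its Taylor remainder after degree $J$ by
\[
C\Big(\sum_{j>J}(Cd)^j/j!\Big)^{1/2}=T^{-3/2+o(1)} .
\]
Let $A_0$ be $\X_u$ times the grid of spacing $1/T$. Restricting to $A_0$ costs $O(1)$
regret. Applying Lemma~\ref{lem:mesh} within each category verifies the hypothesis of
Lemma~\ref{lem:policy}, with $K=m\binom{4J+d}d$ and $\Lambda=\sqrt{2^d+1}$. Hence
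$R_T^*=O(\sqrt{TJ^d})$. \qed

\section*{Supplementary Note 3: Upper Bounds in Theorem~\ref{thm:cauchy}}

Let $\W_1$ be $H^1[0,1]$ with squared norm $g(0)^2+\int g'^2$, and let
$\W=\W_1^{\otimes d}$, with norm $\|\cdot\|$. This is the mixed Sobolev space used for
optimization on sparse grids in \cite{ding}. Comparing spectral densities gives
$k_g\preceq Ck_c$. By the one-dimensional norm formula in Lemma~\ref{lem:c}, each slice of
$f$ thus has bounded norm in $\W$, and after rescaling we may take the bound to be $1$.
Such functions are uniformly bounded and H\"older-$1/2$.

For $d=1$, run MOSS \cite{moss}, whose regret on $K$ arms with bounded means is
$O(\sqrt{KT}+K)$, on a grid with $K\asymp\sqrt T$ points. This gives $O(T^{3/4})$. Assume now
that $d\ge2$.

We use the orthogonal Faber--Schauder basis of $\W_1$. Level $0$ consists of $1$ and $t$.
Level $r\ge1$ consists of the tents of height one on the dyadic intervals of length
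$2^{1-r}$. The sum of the levels up to $s$ is linear interpolation on $2^{-s}\mathbb Z$. A
tensor basis function $\phi$ has a shape $r\in\mathbb N_0^d$, and $\|\phi\|^2\asymp2^{|r|}$,
where $|r|=\sum r_i$. Each shape has $O(2^{|r|})$ functions, of which $O(1)$ are nonzero at a
given point. Each coefficient is a bounded combination of $O(1)$ function values.

Below, $\|g\|\le1$, $\eps$ is small and $n=\lceil\log_2\eps^{-2}\rceil$. A query may have
centered Gaussian noise of any variance up to a constant. To \emph{recover $g$ on $A$}
means to output an estimate whose uniform error on $A$ is $O(\eps)$, with probability at
least $3/4$. The pointwise median of $O(\log(2/\delta))$ independent runs lowers the failure
probability to $\delta$. When $\eps$ is bounded below, the zero estimate suffices.

\subsection*{3.1 Recovery on an Arbitrary Set}

The first lemma uses regularized optimal design, as in \cite{camilleri}.

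\begin{lemma}\label{lem:design}
For any $A\subset[0,1]^d$, one can recover $g$ on $A$ with $O(\eps^{-4}n^{2d-1})$ queries in
$A$. If $d=2$, $1\le s\le n$, and every point of $A$ has a coordinate in $2^{-s}\mathbb Z$, then
$O(\eps^{-4}s^2n)$ queries suffice.
\end{lemma}

\begin{proof}
Replace $A$ by an $\eps^2$-net in $A$, so that $\log|A|=O(n)$. Put
$\Psi(x)=(\phi(x)/\|\phi\|)_\phi$. For $\theta\ge2$, choose a probability measure $\pi$ on $A$
maximizing $\log\det(I+\theta V)$, where $V=\int\Psi\Psi^\top d\pi$. The first-order condition
gives, for all $z\in A$,
\[
\Psi(z)^\top(I+\theta V)^{-1}\Psi(z)\le v^2:=\operatorname{tr}V(I+\theta V)^{-1}
\le C\sum_r\min\{2^{-|r|},2^{|r|}/\theta\}.
\]
The last inequality holds because $V(I+\theta V)^{-1}$ is bounded by both $V$ and $I/\theta$.
Only shapes that do not vanish on $A$ enter the sum. Hence
$v^2\le C\theta^{-1/2}(\log\theta)^{d-1}$. In the second case only shapes with
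$\min r_i\le s$ enter, and $v^2\le Cs\theta^{-1/2}$. Take $\theta=\eps^{-4}n^{2d-2}$ or
$\theta=\eps^{-4}s^2$, respectively, so that $v=O(\eps)$.

The weights $W_z(x)=\theta\Psi(z)^\top(I+\theta V)^{-1}\Psi(x)$ satisfy
\[
\Big|g(z)-\int W_zg\,d\pi\Big|\le v,\qquad
\int W_z^2\,d\pi\le\theta v^2,\qquad|W_z|\le\theta v^2 .
\]
Draw $\lceil C\theta n\rceil$ independent points $x_t$ from $\pi$, observe $y_t$, and average
$W_z(x_t)y_t$. Bernstein's inequality and a union bound over $A$ give error $O(v+v^2)$.
\end{proof}

\subsection*{3.2 Saving a Logarithm in Two Dimensions}

Let $d=2$. We first show that a tall peak forces a function to be moderately large on a
set of substantial area. This is an inequality of Remez type; see \cite{temlyakov} for
versions concerning hyperbolic cross polynomials.

\begin{lemma}\label{lem:stair}
Suppose $g\in\W$ vanishes on the boundary of the square, and let $E=\{|g|>h\}$ with $h>0$.
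Then $\|g\|_\infty\le4nh+4\|g\|\,|E|^{1/2}+C\|g\|2^{-n/2}$.
\end{lemma}

\begin{proof}
Extend $g$ by zero and fix $z$ in the square. For $t$ uniform on $[1,2]^2$ and
$r\in\{0,\dots,n\}^2$, put $x_r=z+(t_12^{-r_1},t_22^{-r_2})$. These points are uniform on
rectangles with disjoint interiors and areas $2^{-|r|}$. We can therefore fix $t$ with
$\sum_{r:x_r\in E}2^{-|r|}\le|E|$.

Since $g(x_r)=0$ when some $r_i=0$, we have $g(x_{(n,n)})=\sum_{r\in\{1,\dots,n\}^2}\delta_r$, where
\[
\delta_r=g(x_r)-g(x_{r-(1,0)})-g(x_{r-(0,1)})+g(x_{r-(1,1)}).
\]
Each $\delta_r$ is the integral of $\partial_1\partial_2g$ over a rectangle of area at most
$4\cdot2^{-|r|}$, and these rectangles have disjoint interiors.

Let $\mathcal U$ consist of the $r\in\{1,\dots,n\}^2$ that dominate some $r'$ with
$x_{r'}\in E$. Its rectangles have total area at most $16|E|$, so it contributes at most
$4\|g\||E|^{1/2}$. The complement $\mathcal D$ is closed under decreasing coordinates. Its sum
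telescopes to $\sum_{r\in\mathcal D}c_rg(x_r)$, where $|c_r|\le2$ and $c_r=0$ whenever
$r+(1,1)\in\mathcal D$. At most $2n$ coefficients are nonzero, and $|g(x_r)|\le h$ on
$\mathcal D$. Finally, $|g(z)-g(x_{(n,n)})|\le C\|g\|2^{-n/2}$.
\end{proof}

The next procedure screens the domain and then refines a few cells, in the spirit of
distilled sensing \cite{haupt}.

\begin{lemma}\label{lem:square}
One can recover $g$ on $[0,1]^2$ with $O(\eps^{-4}n^2)$ adaptive queries.
\end{lemma}

\begin{proof}
Put $s=\lceil n^{1/2}\rceil$, $j=\lceil n^{1/4}\rceil$ and $h=\eps/n$. Call the squares of the
grid $2^{-s}\mathbb Z^2$ cells. Let $g^\circ$ be the part of $g$ with $\min r_i>s$. Each value of
$g-g^\circ$ is a bounded combination of $O(1)$ values of $g$ on the grid lines. So queries to
$g^\circ$ can be simulated at constant cost. By Lemma~\ref{lem:design}, $g-g^\circ$ can be
recovered within the budget, with failure probability at most $1/8$.

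\emph{Coarse part.} Write $g^\circ=a+b$, where $a$ contains the shapes with $|r|\le n-j$. It has
$2^{n-j}n^{O(1)}$ coefficients. Measure each with $\eps^{-2}n^{O(1)}$ queries, so that
$\|\hat a-a\|_\infty\le h$ with probability $1-o(1)$. This costs
$\eps^{-4}2^{-j}n^{O(1)}=o(\eps^{-4})$. Condition on this event.

The part $b_r$ of shape $r$ has $\|b_r\|_2\le C2^{-|r|}\|b_r\|$. Thus
$\|b\|_2^2\le Cn4^{j-n}$, and
\begin{equation}\label{eq:sparse}
|\{|b|>h\}|\le C\eps^24^jn^3 .
\end{equation}
Also $b=\sum_Qb_Q$ is an orthogonal sum of functions supported in the cells $Q$. The
numbers $e_Q=\|b_Q\|^2$ have sum at most $1$.

\emph{Screening.} Draw $\lceil30\eps^{-2}\rceil$ independent uniform points. At each point $x$,
query $g^\circ(x)-\hat a(x)$ in batches of size $\lceil Ch^{-2}\rceil$. Choose $C$ so that the
mean of the first $i$ batches deviates from its expectation by $h$ or more with
probability at most $4^{-i}$. Reject $x$ as soon as the running mean has absolute value
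below $3h$. Accept $x$ if it survives $n$ batches.

If $|b(x)|\le h$, the expected number of batches is at most $2$, and $x$ is accepted with
probability at most $4^{-n}$. If $|b(x)|>5h$, it is accepted with probability at least $2/3$.
By \eqref{eq:sparse}, the expected cost is $O(\eps^{-2}h^{-2})=O(\eps^{-4}n^2)$, and the expected
number of accepted points is $O(4^jn^3)$. Abort if the cost exceeds $20$ times this bound or
if more than $8^j$ points are accepted. This has probability at most $1/20+o(1)$.

Flag each cell containing an accepted point. By Lemma~\ref{lem:stair}, for a suitable
constant $C_1$, the inequality $\|b_Q\|_\infty>C_1\eps$ implies
$|\{|b_Q|>5h\}|\ge\eps^2/e_Q$. Such a cell is missed with probability at most
$e^{-20/e_Q}\le e_Q/20$. All such cells are therefore flagged with probability at least
$19/20$.

\emph{Refinement.} Estimate $b$ by zero in the unflagged cells. In each flagged cell, measure
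the $2^{n+j}4^{-s}n^{O(1)}$ coefficients with $|r|\le n+j$ to accuracy $\eps/n^2$, with total
failure probability $o(1)$. This costs $\eps^{-4}16^j4^{-s}n^{O(1)}=o(\eps^{-4})$. By
Cauchy--Schwarz, the remaining shapes contribute at most $C(n2^{-n-j})^{1/2}=O(\eps)$. The
overall failure probability is at most $1/8+1/10+o(1)<1/4$.
\end{proof}

To control cumulative regret, the queries must also be nearly optimal. We arrange this by
extending $g$ from the nearly optimal region to the whole square.

\begin{lemma}\label{lem:local}
Let $A\subset A^+\subset[0,1]^2$ be known nonempty sets with
$\{g\ge\inf_Ag-\eps\}\subset A^+$. One can recover $g$ on $A$ with $O(\eps^{-4}n^2)$ queries. The
queries lie in $A^+$ even if the last inclusion fails.
\end{lemma}

\begin{proof}
The curve $t\mapsto g(t,\cdot)$ has length at most $1$ in $\W_1$, hence at most $\sqrt2$ in the
uniform norm. The same holds in the other coordinate. So there is a product partition, with
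at most $\lceil3/\eps\rceil$ intervals per side, on whose closed rectangles $g$ oscillates by at
most $\eps$. Every rectangle that meets $A$ then lies in $A^+$. Choose any partition of this
size with the latter property, which depends only on $A$ and $A^+$. If there is none, return
zero. Call the rectangles meeting $A$ active.

Let $\Pi_i$ be linear interpolation in coordinate $i$ at the partition points. These are
orthogonal projections in $\W$, and
\[
g=\Pi_1\Pi_2g+(I-\Pi_2)g+(I-\Pi_1)\Pi_2g .
\]
Recover the first term by measuring each of the $O(\eps^{-2})$ active vertices $O(\eps^{-2}n)$
times.

The second term $F$ is the orthogonal sum of its restrictions to the horizontal strips. In
each strip, keep $F$ on the active rectangles. Between them interpolate linearly in $x_1$, and
beyond the outermost ones continue constantly in $x_1$. In a strip without active rectangles,
use zero. In each strip this applies to the first coordinate an operator on $\W_1$ of norm at
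most $\sqrt3$: it does not increase $\int g'^2$, and $\|g\|_\infty^2\le2\|g\|^2$ on $\W_1$. The
pieces remain orthogonal, so the resulting function $\tilde F$ has $\|\tilde F\|\le\sqrt3$.

We have $\tilde F=F$ on $A$, and each value of $\tilde F$ is a bounded combination of at most
six values of $g$ in active rectangles. Lemma~\ref{lem:square} therefore recovers $\tilde F$
using only queries in $A^+$. Treat the third term in the same way, exchanging the coordinates
and replacing $g$ by $\Pi_2g$. Taking medians makes all three estimates accurate with
probability at least $3/4$.
\end{proof}

\subsection*{3.3 Completion of the Proof}

Put $\Theta=L^2$ if $d=2$, and $\Theta=L^{2d-1}$ otherwise. Let $\eps_l=2^{-l}\eps_0$, where the
constant $\eps_0$ bounds $|f|$, and set $A_l=\X$ for $l\le0$. Run phases $l=1,\dots,l_*$.

In phase $l$, apply Lemma~\ref{lem:local} or Lemma~\ref{lem:design} in each category, with
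$A=A_{l-1}$, $A^+=A_{l-4}$ and $\eps=c\eps_l$. Take medians to obtain an estimate $\hat f_l$ with
error at most $\eps_l$ on $A_{l-1}$, except with probability $\delta_l=4^{l-l_*-1}$. Rounding the
estimates to a finite family of step functions avoids questions of measurability. Set
\[
A_l=\Big\{z\in A_{l-1}:\hat f_l(z)\ge\max_{A_{l-1}}\hat f_l-3\eps_l\Big\}.
\]
After phase $l_*$, query one point of $A_{l_*}$ repeatedly.

As long as the phases succeed, induction gives
$\{\gap\le\eps_l\}\subset A_l\subset\{\gap\le5\eps_l\}$. This verifies the hypothesis of
Lemma~\ref{lem:local}, because $10\eps_l+c\eps_l\le\eps_{l-4}$. Phase $l$ uses
$N_l\le C\Theta\eps_l^{-4}(l_*+1-l)$ queries. We can thus choose $l_*$ with $\sum N_l\le T$ and
$\eps_{l_*}\asymp(\Theta/T)^{1/4}$.

If all phases before $l$ succeed, every query from phase $l$ onward lies in $A_{l-4}$ and has
gap at most $80\eps_l$. The expected regret is therefore at most
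\[
\sum_l80\eps_l(N_l+\delta_lT)+5\eps_{l_*}T=O(T\eps_{l_*})=O(T^{3/4}\Theta^{1/4}).\qquad\qed
\]

\section*{Supplementary Note 4: Lower Bounds}

We use the change of measure from \cite{scarlett,ma} with explicit functions. Suppose a
random objective $g(x)$ satisfies
\[
\|g\|_k\le B,\qquad\max g\ge\Delta,\qquad\sup_x\E g(x)^2\le\frac{\sigma^2}{4T},
\qquad T\Delta^2\ge4\sigma^2 .
\]
Let $\mathbb P$ be the joint law of $g$ and the history. Let $\mathbb P_0$ be the corresponding law
when the observations are pure noise, so that $g$ is independent of the queries. Then
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P)=\sum_t\E_0g(x_t)^2/(2\sigma^2)\le1/8,
\]
and Pinsker's inequality bounds the total variation distance by $1/4$. By Markov's
inequality, $\mathbb P_0(g(x_t)>\Delta/2)\le1/4$. Under $\mathbb P$, each round thus has gap at least
$\Delta/2$ with probability at least $1/2$. Hence $R_T^*\ge T\Delta/4$.

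\paragraph{Gaussian mixtures.}
Let $n=\lfloor L/(2d\log L)\rfloor$ and write $x_i=(1+\cos\vartheta_i)/2$. For $\zeta$ uniform on
$[0,\pi]^d$, put
\[
g(x)=c\,(Tn^d)^{-1/2}\,\omega(x)\prod_{i=1}^d\sum_{j=1}^n\cos(j\vartheta_i)\cos(j\zeta_i).
\]
Orthogonality gives $\E g(x)^2\le c^2/T$. Since $\cos^2t+\cos^22t$ is bounded away from zero, the
value at $\vartheta=\zeta$ is at least a constant times $\sqrt{n^d/T}$. The function $g/\omega$ is
a polynomial of degree at most $n$ in each variable, with coefficients at most $C^nT^{-1/2}$.
By Lemma~\ref{lem:g}, $\|g\|_k^2\le C^n(n!)^d/T=o(1)$. For small $c$ we obtain
$R_T^*\ge c'\sqrt{Tn^d}$, which completes Theorem~\ref{thm:gauss}.

\paragraph{Mixtures with a Cauchy component.}
Let $\mathcal J$ be the set of positive integer vectors with $\prod_ij_i\le\sqrt T$. Its size is
$D\asymp\sqrt T\,L^{d-1}$. For $\zeta$ uniform on $[0,1]^d$, put
\[
g(x)=c\,(TD)^{-1/2}\sum_{\mathbf j\in\mathcal J}\cos\big(2\pi\mathbf j^\top(x-\zeta)\big).
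\]
Then $\E g(x)^2=c^2/(2T)$ and $g(\zeta)=c\sqrt{D/T}$. Lemma~\ref{lem:c} gives
$\|g\|_k^2\le Cc^2$. For small $c$ we obtain $R_T^*\ge c'\sqrt{TD}$, which completes
Theorem~\ref{thm:cauchy}. \qed

\end{document}
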